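# Robustness of RKHS-SHAP: A Short Proof and a Corrected Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness theorem of Chau, Hu, González and Sejdinovic bounds the change in the *Interventional* and *Observational Shapley functionals* of a product kernel under a perturbation of the input. Its published proof uses four auxiliary propositions and twice discards a cross term. We give a half-page proof based on the product rule at the midpoint. It yields the stated constants for every non-negative product kernel with constant diagonal, including the RBF kernel, and larger constants for all bounded product kernels. Some change to the statement is unavoidable: the general Interventional bound is false in every dimension $d\ge2$, and its optimal constant is $(2-1/d)^2$ in place of $2$. For the Observational bound with non-constant diagonal and $d\ge3$, we obtain the constant $2+2\sqrt5$ and leave the stated constant $4$ undecided.

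## 1 Introduction

A local explanation is hard to trust if a small change in the input can alter it substantially. For models in a reproducing kernel Hilbert space (RKHS), the Shapley value of feature $i$ at an input $x$ is the inner product of the model with a vector $\phi_{x,i}$. A bound on $\|\phi_{x,i}-\phi_{x',i}\|$ therefore controls the explanations of all models in the space at once.

In the notation recalled below, Theorem 6 of Chau et al. [1] asserts that every bounded product kernel satisfies

$$\|\phi^{(I)}_{x,i}-\phi^{(I)}_{x',i}\|^2\le 2M_\mu L_\delta, \tag{I}$$

$$\|\phi^{(O)}_{x,i}-\phi^{(O)}_{x',i}\|^2\le 4M_\Gamma M_\mu L_\delta, \tag{O}$$

and it specialises both bounds to the RBF kernel. There are three reasons to revisit the argument. (1) It passes through four auxiliary propositions, one of which relies on norm estimates for operator-valued kernels. (2) It twice uses $\|u+v\|^2\le\|u\|^2+\|v\|^2$ without examining $\langle u,v\rangle$, first in its Proposition A.4 and then in the final average over coalitions. (3) Restoring the missing factors of two gives the constants $4$ and $16$, so the obvious repair does not recover even the RBF bounds.

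We instead expand a difference of tensor products about the midpoints of its factors. When two feature vectors have equal length, their midpoint is orthogonal to their difference. This one fact controls the cross terms in both the Interventional and the Observational case. Our contributions are as follows.

**1.** We prove (I) and (O) for non-negative product kernels with constant diagonal, and hence both RBF bounds exactly as stated. The proof uses only the reproducing property, Pythagoras and Cauchy–Schwarz. The same lines give the repaired bounds for all bounded product kernels.

**2.** We show that (I) is false in general and determine its optimal constant. The theorem of [1] therefore cannot be proved in its printed generality.

**3.** We give two refinements of the Observational bound, neither needed for the main proof. The first lowers the general constant to $2+2\sqrt5<6.48$ and proves (O) for $d\le2$. For $d\ge3$ and non-constant diagonal it falls short of the printed constant $4$. The second halves the printed RBF bound.

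Section 2 fixes notation and reviews earlier work. Section 3 states the main theorem, Section 4 examines its constants, and Section 5 concludes. All proofs are in Appendix A.

## 2 Background Materials

**Notation.** Let $D=\{1,\dots,d\}$ and let $X$ be a random variable in $\mathcal X=\prod_{j\in D}\mathcal X^{(j)}\subseteq\mathbb R^d$. For a coalition $S\subseteq D$, we write $S^c=D\setminus S$ and $x_S=(x_j)_{j\in S}$. Versions of the conditional distributions of $X_{S^c}$ given $X_S$ are fixed throughout. Kernels are real and measurable. Each norm is that of the Hilbert space containing its argument.

### 2.1 The Shapley Value

Fix $i\in D$ and draw $S\subseteq D\setminus\{i\}$ with probability $\frac1d\binom{d-1}{|S|}^{-1}$. The Shapley value [2] of player $i$ in a game $\nu$ is $\mathbb E_S[\nu(S\cup i)-\nu(S)]$.

**Value functions.** To explain a model $f$ at $x$, one uses the Interventional or the Observational game,

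$$\nu^{(I)}_{x,S}(f)=\mathbb E[f(x_S,X_{S^c})],\qquad \nu^{(O)}_{x,S}(f)=\mathbb E[f(x_S,X_{S^c})\mid X_S=x_S].$$

Both are linear in $f$. The corresponding *Shapley functionals* [1] are

$$\phi_{x,i}=\mathbb E_S[\nu_{x,S\cup i}-\nu_{x,S}]. \tag{1}$$

**Related work on robustness of Shapley values.** The closest work is [1]. From it we take the functional formulation and the plan of comparing value functionals coalition by coalition. That paper also splits a difference of tensors, but about an endpoint, where the two parts need not be orthogonal. Li et al. [3] reuse its three-step scheme in reinforcement learning.

Khan et al. [4] and Lin, Covert and Lee [5] derive robustness from Lipschitz properties of the model. The conditional case of [5] also assumes that the conditional distributions are Lipschitz in total variation. These results have different hypotheses and do not give (I) or (O). We know of no earlier correction of [1].

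The pairing of a coalition with its complement, which we use in Proposition 4, comes from Shapley value estimation [6, 7]. The midpoint product rule is classical, and our Cauchy–Schwarz step is a form of the usual proof of Bessel's inequality.

### 2.2 Kernel Methods

**Product kernels.** Let $k_S=\prod_{j\in S}k^{(j)}$ have RKHS $\mathcal H_S$ and feature map $\psi_{x_S}$, with $\mathcal H_\varnothing=\mathbb R$ and $\psi_{x_\varnothing}=1$. For $k=k_D$ we have $\mathcal H_k=\mathcal H_S\otimes\mathcal H_{S^c}$ and $\psi_x=\psi_{x_S}\otimes\psi_{x_{S^c}}$.

**Kernel embedding of distributions.** Put $\mu_{X_{S^c}}=\mathbb E[\psi_{X_{S^c}}]$ and $\mu_{X_{S^c}|X_S}(x_S)=\mathbb E[\psi_{X_{S^c}}\mid X_S=x_S]$. Taking expectations in $f(x_S,X_{S^c})=\langle f,\psi_{x_S}\otimes\psi_{X_{S^c}}\rangle$ identifies the value functionals with the vectors

$$\nu^{(I)}_{x,S}=\psi_{x_S}\otimes\mu_{X_{S^c}},\qquad \nu^{(O)}_{x,S}=\psi_{x_S}\otimes\mu_{X_{S^c}|X_S}(x_S). \tag{2}$$

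**Vector-valued RKHS.** The $\mathcal H_{S^c}$-valued RKHS with kernel $\Gamma_S=k_S\cdot\mathrm{Id}$ is the completed span of the functions $k_S(\cdot,y)u$, under the inner product $\langle k_S(\cdot,y)u,k_S(\cdot,y')u'\rangle=k_S(y,y')\langle u,u'\rangle$ [8]. It is thus $\mathcal H_S\otimes\mathcal H_{S^c}$ by construction, and its reproducing property reads

$$\langle F,\psi_y\otimes u\rangle=\langle F(y),u\rangle. \tag{3}$$

## 3 Robustness of RKHS-SHAP

We keep the two assumptions of [1].

- **(A1)** $k^{(j)}(t,t)\le M$ for all $j$ and $t$.
- **(A2)** For every $S\subseteq D$, the function $\mu_{X_{S^c}|X_S}$ lies in the vector-valued RKHS of $\Gamma_S$.

Only the Observational bounds use (A2). For $x,x'\in\mathcal X$ with $|x_j-x'_j|^2\le\delta$ for all $j$, set

$$M_\mu=\max_{S\subseteq D}M^{|S|},\qquad M_\Gamma=\max_{S\subseteq D}\|\mu_{X_{S^c}|X_S}\|^2,\qquad L_\delta=\max_{S\subseteq D}\|\psi_{x_S}-\psi_{x'_S}\|^2 .$$

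We say that the *diagonals agree* if $k^{(j)}(x_j,x_j)=k^{(j)}(x'_j,x'_j)$ for all $j$. This always holds for stationary or normalised base kernels.

**Theorem 1 (Bounding Shapley functionals).** *Assume (A1) and (A2), and let $i\in D$.*

*(a) For every product kernel,*

$$\|\phi^{(I)}_{x,i}-\phi^{(I)}_{x',i}\|^2\le4M_\mu L_\delta,\qquad \|\phi^{(O)}_{x,i}-\phi^{(O)}_{x',i}\|^2\le16M_\Gamma M_\mu L_\delta .$$

*(b) If the diagonals agree, then (O) holds. If the base kernels are also non-negative, then (I) holds.*

*(c) For the RBF kernel with lengthscale $l$,*

$$\|\phi^{(I)}_{x,i}-\phi^{(I)}_{x',i}\|^2\le4\big(1-e^{-d\delta/2l^2}\big),\qquad \|\phi^{(O)}_{x,i}-\phi^{(O)}_{x',i}\|^2\le8M_\Gamma\big(1-e^{-d\delta/2l^2}\big).$$

Part (b) covers, for example, any product of RBF, Matérn, rational quadratic and Kronecker delta kernels. Multiplying any of these bounds by $\|f\|^2$ gives a bound on the squared change in the Shapley value of a model $f\in\mathcal H_k$.

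## 4 Sharpness and Refinements

**Interventional functionals.** The extra hypotheses for (I) cannot simply be dropped.

**Proposition 2 (Optimal Interventional constant).** *In dimension $d$, the least $C$ such that $\|\phi^{(I)}_{x,i}-\phi^{(I)}_{x',i}\|^2\le CM_\mu L_\delta$ always holds under (A1) and (A2) is $(2-1/d)^2$. In particular, (I) is false for every $d\ge2$. It can fail even for non-negative base kernels.*

**Observational functionals.** For $S=D$, assumption (A2) says that the constant function $1$ lies in $\mathcal H_k$, and then $\|1\|^2\le M_\Gamma$. Using this fact improves Theorem 1(a).

**Proposition 3 (Arbitrary diagonals).** *Under (A1) and (A2),*

$$\|\phi^{(O)}_{x,i}-\phi^{(O)}_{x',i}\|^2\le\frac{1+\sqrt5}{2}\Big(2-\frac1d\Big)^2M_\Gamma M_\mu L_\delta .$$

*The constant is less than $2+2\sqrt5$ for all $d$, and less than $4$ for $d\le2$.*

The same case of (A2) is also a real restriction. On a subset of $\mathbb R^d$ with non-empty interior, the RKHS of the RBF kernel contains no non-zero constant function [9, Corollary 4.44]. The printed Observational RBF bound is therefore vacuous on such domains. Our last result drops the case $S=D$ and halves the constant.

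**Proposition 4 (Normalised kernels).** *Suppose that $k^{(j)}(t,t)=1$ for all $j$ and $t$, and that (A2) holds for all $S\ne D$. Put $M_\Gamma^\circ=\max\{1,\max_{S\ne D}\|\mu_{X_{S^c}|X_S}\|^2\}$. Then*

$$\|\phi^{(O)}_{x,i}-\phi^{(O)}_{x',i}\|^2\le4M_\Gamma^\circ\big(1-k(x,x')\big).$$

*If (A2) also holds for $S=D$, then $M_\Gamma^\circ\le M_\Gamma$.*

## 5 Conclusion, limitations, and future directions

Expanding about the midpoint reduces the robustness of RKHS-SHAP to one identity and one orthogonality relation. Of the four inequalities in [1, Theorem 6], the two RBF bounds hold as printed. The general Interventional bound needs the constant $(2-1/d)^2$. The general Observational bound holds as printed whenever the diagonals agree or $d\le2$.

We have neither proved nor refuted (O) when $d\ge3$ and the diagonals differ. It would also be useful to weaken (A2) for proper coalitions, since it is difficult to verify from data.

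## References

[1] S. L. Chau, R. Hu, J. González and D. Sejdinovic. RKHS-SHAP: Shapley values for kernel methods. *NeurIPS*, 2022. arXiv:2110.09167.

[2] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 307–317, 1953.

[3] N. Li, H. Shan, W. Ni, W. Zhang and X. Li. SHAP-guided kernel actor-critic for explainable reinforcement learning. *ICML*, 2026. arXiv:2512.05291.

[4] Z. Khan et al. Analyzing explainer robustness via probabilistic Lipschitzness of prediction functions. arXiv:2206.12481.

[5] C. Lin, I. Covert and S.-I. Lee. On the robustness of removal-based feature attributions. *NeurIPS*, 2023. arXiv:2306.07462.

[6] I. Covert and S.-I. Lee. Improving KernelSHAP: Practical Shapley value estimation via linear regression. *AISTATS*, 2021. arXiv:2012.01536.

[7] F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran and R. T. Witter. An odd estimator for Shapley values. arXiv:2602.01399, 2026.

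[8] C. A. Micchelli and M. Pontil. On learning vector-valued functions. *Neural Computation* 17(1):177–204, 2005.

[9] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

## A Proofs

### A.1 Proof of Theorem 1

Write $\Delta_S=\nu_{x,S}-\nu_{x',S}$. Since (1) is an average,

$$\|\phi_{x,i}-\phi_{x',i}\|\le\max_{S\not\ni i}\|\Delta_{S\cup i}-\Delta_S\|\le2\max_S\|\Delta_S\|. \tag{4}$$

Fix $S$, and let $a=\frac12(\psi_{x_S}+\psi_{x'_S})$ and $h=\psi_{x_S}-\psi_{x'_S}$. For any $w,w'\in\mathcal H_{S^c}$, with midpoint $m=\frac12(w+w')$ and difference $v=w-w'$,

$$\psi_{x_S}\otimes w-\psi_{x'_S}\otimes w'=h\otimes m+a\otimes v. \tag{5}$$

Here $\|a\|^2\le M_\mu$ and $\|h\|^2\le L_\delta$. If the diagonals agree, then $a\perp h$, because $2\langle a,h\rangle=\|\psi_{x_S}\|^2-\|\psi_{x'_S}\|^2$.

**Interventional case.** By (2), $\Delta_S=h\otimes\mu_{X_{S^c}}$. Hence $\|\Delta_S\|^2\le M_\mu L_\delta$ for every $S$, and (4) gives (a).

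For $i\notin S$, the vector $\Delta_{S\cup i}$ is (5) with $w=\psi_{x_i}\otimes\mu_{X_{S^c\setminus i}}$ and $w'=\psi_{x'_i}\otimes\mu_{X_{S^c\setminus i}}$. If $a\perp h$ and the base kernels are non-negative, then

$$\langle\Delta_{S\cup i},\Delta_S\rangle=\|h\|^2\langle m,\mu_{X_{S^c}}\rangle\ge0,$$

since the last inner product is an average of values of $k_{S^c}$. Thus $\|\Delta_{S\cup i}-\Delta_S\|^2\le2M_\mu L_\delta$, and (4) gives (I).

**Observational case.** Let $F=\mu_{X_{S^c}|X_S}$. Now $\Delta_S$ is (5) with $w=F(x_S)$ and $w'=F(x'_S)$. By (3),

$$\|m\|^2=\langle F,a\otimes m\rangle,\qquad\|v\|^2=\langle F,h\otimes v\rangle .$$

Cauchy–Schwarz gives $\|m\|\le\|F\|\|a\|$ and $\|v\|\le\|F\|\|h\|$. Hence $\|\Delta_S\|\le2\|F\|\|a\|\|h\|$, and (4) gives (a).

If $a\perp h$, we apply Cauchy–Schwarz to both terms together:

$$\|\Delta_S\|^2=\|h\|^2\|m\|^2+\|a\|^2\|v\|^2=\big\langle F,\ \|h\|^2a\otimes m+\|a\|^2h\otimes v\big\rangle\le\|F\|\,\|a\|\|h\|\,\|\Delta_S\|. \tag{6}$$

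Pythagoras gives both the first equality and the norm $\|a\|\|h\|\|\Delta_S\|$ of the vector paired with $F$. Thus $\|\Delta_S\|^2\le M_\Gamma M_\mu L_\delta$, and (4) gives (O).

**RBF kernel.** The base kernels are positive with unit diagonal, so (b) applies with $M_\mu=1$ and $L_\delta=\max_S\big(2-2k_S(x_S,x'_S)\big)\le2(1-e^{-d\delta/2l^2})$. This is (c). ∎

### A.2 Proof of Proposition 2

**Upper bound.** The empty coalition has probability $1/d$ and $\Delta_\varnothing=0$. For either game, (1) therefore gives

$$\|\phi_{x,i}-\phi_{x',i}\|\le\mathbb E_S\|\Delta_{S\cup i}\|+\mathbb E_S\|\Delta_S\|\le\Big(2-\frac1d\Big)\max_S\|\Delta_S\|. \tag{7}$$

In the Interventional case $\|\Delta_S\|^2\le M_\mu L_\delta$, so $C\le(2-1/d)^2$.

**Lower bound.** Take $k^{(j)}(s,t)=st$ on $\{-1,0,1\}$, so that $\mathcal H_S\cong\mathbb R$ and $\psi_{y_S}=\prod_{j\in S}y_j$. Let

$$i=1,\qquad x=(1,\dots,1),\qquad x'=(0,\dots,0),\qquad X=(-1,1,\dots,1)\ \text{almost surely}.$$

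Then $M=M_\mu=L_\delta=1$. For $S\not\ni1$ we have $\Delta_{S\cup1}=1$, and $\Delta_S=-1$ unless $S$ is empty. Hence $\phi^{(I)}_{x,1}-\phi^{(I)}_{x',1}=2-1/d$.

To meet (A2), take $0<\varepsilon<1$, replace each base kernel by $(1-\varepsilon)st+\varepsilon\mathbf 1\{s=t\}$, and mix the law of $X$ with weight $\varepsilon$ of the uniform law. All conditional distributions are now unique, and (A1) still holds with $M=1$. The kernels are strictly positive definite on finite sets, so each vector-valued RKHS contains every $\mathcal H_{S^c}$-valued function. Thus (A2) holds.

The quantity $\|\phi^{(I)}_{x,1}-\phi^{(I)}_{x',1}\|^2$ is a polynomial in the kernel values and the probabilities, and $L_\delta$ is continuous in the kernel values. Their ratio therefore tends to $(2-1/d)^2$ as $\varepsilon\to0$.

**Non-negative kernels.** Let $d=2$ and $0<\tau<3-2\sqrt2$, and use the linear kernel on $\{0,\tau,1-\tau,1\}$. Take $X=(1,1)$, $x=(\tau,1-\tau)$ and $x'=(0,1)$. Then $M_\mu=1$, $L_\delta=\tau^2$ and

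$$\phi^{(I)}_{x,1}-\phi^{(I)}_{x',1}=\tfrac12\big(\Delta_{\{1\}}+\Delta_D-\Delta_{\{2\}}\big)=\tfrac12\big(\tau+\tau(1-\tau)+\tau\big)>\sqrt2\,\tau .$$

For small $\varepsilon$, the same perturbation enforces (A2) while preserving non-negativity and the violation of (I). ∎

### A.3 Proof of Proposition 3

Let $\gamma=(1+\sqrt5)/2$. By (7), it suffices to show that $\|\Delta_S\|^2\le\gamma M_\Gamma M_\mu L_\delta$. Replacing $M$ by $\max\{1,M\}$ leaves $M_\mu$ unchanged, so assume $M\ge1$ and $M_\mu=M^d$.

Keep the notation of the Observational case in A.1. If $h=0$, then $v=0$ and $\Delta_S=0$. Otherwise write $a=p+\lambda h$ with $p\perp h$, and put $r=m-\lambda v$. By (3), $\|r\|^2=\langle F,p\otimes r\rangle$. The computation (6), applied to $h\otimes r+p\otimes v$, therefore gives

$$\|h\|^2\|r\|^2+\|p\|^2\|v\|^2\le M_\Gamma\|p\|^2\|h\|^2 .$$

Since $\Delta_S=h\otimes(m+\lambda v)+p\otimes v$ and $\|m+\lambda v\|^2=\|r\|^2+4\lambda\langle m,v\rangle$, we obtain

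$$\|\Delta_S\|^2\le\|h\|^2\big(M_\Gamma\|p\|^2+4\lambda\langle m,v\rangle\big). \tag{8}$$

By (A2), $1\in\mathcal H_k$. Freezing the coordinates in $S^c$ or in $S$ shows that the constant functions $1_S$ and $1_{S^c}$, both equal to one, lie in $\mathcal H_S$ and $\mathcal H_{S^c}$. Moreover $\|1_S\|\|1_{S^c}\|=\|1\|\le\sqrt{M_\Gamma}$. We have $\langle1_S,a\rangle=1$ and $\langle1_S,h\rangle=0$, so $1=\langle1_S,p\rangle\le\|1_S\|\|p\|$. Hence

$$c:=\|1_{S^c}\|\le\sqrt{M_\Gamma}\,\|p\|.$$

The vectors $w$ and $w'$ embed probability measures. Thus $\langle1_{S^c},m\rangle=1$, $\langle1_{S^c},v\rangle=0$ and $\|m\|^2\le M^{|S^c|}$. The component of $m$ along $1_{S^c}$ has length $1/c$ and is orthogonal to $v$, so

$$|\langle m,v\rangle|\le\|v\|\sqrt{\|m\|^2-c^{-2}}\le\tfrac12c\,\|v\|\|m\|^2\le\tfrac12M_\Gamma M^{|S^c|}\|p\|\|h\|.$$

The middle step is the AM–GM inequality, and the last uses $\|v\|\le\sqrt{M_\Gamma}\|h\|$.

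Finally, $s^2+2st\le(1+\gamma^{-1})s^2+\gamma t^2=\gamma(s^2+t^2)$ for all real $s,t$. Substituting into (8) gives

$$\|\Delta_S\|^2\le M_\Gamma M^{|S^c|}\|h\|^2\big(\|p\|^2+2\|p\|\|\lambda h\|\big)\le\gamma M_\Gamma M^{|S^c|}\|h\|^2\|a\|^2\le\gamma M_\Gamma M^dL_\delta ,$$

because $\|a\|^2\le M^{|S|}$. ∎

### A.4 Proof of Proposition 4

The map $S\mapsto D\setminus(S\cup i)$ preserves the law of $S$. Hence

$$\phi^{(O)}_{x,i}-\phi^{(O)}_{x',i}=\mathbb E_S[\Delta_{S^c}-\Delta_S],$$

and it suffices to bound each term. For $S=\varnothing$ the term is $\psi_x-\psi_{x'}$, which has squared norm $2(1-k(x,x'))$.

Otherwise both $S$ and $S^c$ are proper subsets of $D$. Put $\rho=k_S(x_S,x'_S)$ and $\sigma=k_{S^c}(x_{S^c},x'_{S^c})$. Since $\|a\|^2\|h\|^2=1-\rho^2$, inequality (6) gives $\|\Delta_S\|^2\le M_\Gamma^\circ(1-\rho^2)$, and likewise $\|\Delta_{S^c}\|^2\le M_\Gamma^\circ(1-\sigma^2)$. Therefore

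$$\|\Delta_{S^c}-\Delta_S\|^2\le2M_\Gamma^\circ(2-\rho^2-\sigma^2)\le4M_\Gamma^\circ(1-\rho\sigma)=4M_\Gamma^\circ\big(1-k(x,x')\big).$$

If (A2) holds for $S=D$, then $1=\langle1,\psi_x\rangle^2\le\|1\|^2\le M_\Gamma$, and so $M_\Gamma^\circ\le M_\Gamma$. ∎
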